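# Variational Colorization with Random Candidates: A Global Error Bound and a Threshold for Spurious Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study the biconvex colorization model which selects one of $C$ color candidates per pixel, with data weight $\lambda$ and a smoothed coupled total variation. Existing analyses of alternating schemes for this model stop at critical points. We assume that the candidates are bounded colors perturbed by Gaussian noise, independently from pixel to pixel, and that the image has $N\ge\min\{C/\lambda,\lambda^{-2}\}$ pixels. We also assume that the mean data term is strongly convex with modulus of order $1/C$, and we prove that this holds when the unperturbed colors of each pixel are i.i.d. and log-concave. Then, with high probability, *every* critical point is within $\lambda\sqrt C$ of the global minimizer at *every* pixel. This follows from a global error bound, which also gives a guarantee for an inertial alternating scheme from any initialization. Conversely, once $\lambda\sqrt C$ is large, there is a strict local minimizer within $1/(\lambda\sqrt C)$ of every constant image whose color is not too close to the boundary of the admissible range. The transition therefore occurs at $C\approx\lambda^{-2}$. All these estimates hold up to factors polylogarithmic in $NC/\lambda$.

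## 1 Introduction

### 1.1 Image Colorization

Many colorization methods first propose several colors for each pixel, by patch matching or from a learned color distribution [20], and then choose among them. In the variational models of [3, 14], the choice is made jointly over the image, so that the result has a small total variation. The functional is convex in the image and linear in the selection weights, but it is not jointly convex.

Tan, Pierre and Nikolova [18] designed an inertial alternating scheme for this model and studied its convergence to critical points. They warn that such a point need not be even a local minimizer. Their experiments nevertheless show that their scheme and the primal-dual algorithm of [14] return the same image, up to less than one quantization level on average. This raises two questions. Why should different local methods agree? And is the image they find the one that the model asks for, namely the global minimizer?

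### 1.2 Biconvex Optimization

The theory of alternating proximal methods [2, 13, 18, 19] does not address these questions. It rests on the Kurdyka–Łojasiewicz inequality, which is local and does not compare distinct critical points.

We answer both questions for random candidates, under a convexity assumption on the mean data term. Theorem 1 bounds the pixelwise distance from any feasible point to the global minimizer by its first-order residual, plus a term of order $\lambda\sqrt C$. Theorem 2 shows that local minimizers spread over the whole color range when $\lambda\sqrt C$ is large. To our knowledge, these are the first results that compare the critical points of this model with its global minimizer.

Deducing the landscape of a random objective from that of its mean is a known strategy in statistics [11, 12]. The usual tool is uniform convergence of the gradient, and often of the Hessian. Here each pixel carries its own unknown and a single list of candidates, and the gradient is discontinuous. Moreover, for fixed $C$, our bound $\lambda$ between critical points is the square of our bound $\sqrt\lambda$ on their distance to the minimizer of the mean model. Pixelwise bounds for total variation denoising, which is convex, were recently obtained in [21].

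The scale $\lambda\sqrt C$ is suggested by the collective pinning heuristic of Larkin and Ovchinnikov [9]. Measure colors in units of the spacing $C^{-1/2}$ between candidates. A patch of side $\ell$ feels a random force of order $\lambda\ell$, and it resists a unit deformation with a force of order one. Patches of side $1/\lambda$ should therefore be pinned, with a force $\lambda^2$ per pixel. This balances the mean restoring force $\lambda t/C$ at a displacement $t\approx\lambda C$, which is $\lambda\sqrt C$ in the original units.

For elastic manifolds with quadratic energy in smooth Gaussian potentials, the expected number of critical points was computed in [1, 8], in the limit of many components. Ground states in random potentials are studied in [6]. These works do not cover our setting, which has two components, a nonquadratic regularizer and a nonsmooth, non-Gaussian potential.

Our proof starts from the observation that the average of the $C$ noise vectors of a pixel translates all its candidates by about one spacing. We reveal this translation one scale at a time. At each scale, an energy inequality shows that the images which may still turn out to be critical form a set of small local entropy. This gives uniform concentration at the next scale, which in turn improves the energy inequality.

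Section 2 describes the model and states the results. Section 3 gathers the tools. Theorem 1 is proved in Section 4 and Theorem 2 in Section 5. Section 6 treats algorithms.

## 2 Variational Model with Random Candidates

### 2.1 Variational Model

Let $\Omega=\{1,\dots,n\}^2$, $N=n^2$, $C\ge2$ and $0<\lambda\le1$. The chrominance $u(x)$ lies in a closed rectangle $\mathcal R\subset\mathbb R^2$, and the weights $w(x)$ lie in the unit simplex $\Sigma\subset\mathbb R^C$. Given candidates $c_i(x)\in\mathbb R^2$, the model of [18] minimizes

$$J(u,w)=R(u)+\frac\lambda2\sum_{x\in\Omega}\sum_{i=1}^Cw_i(x)|u(x)-c_i(x)|^2,\qquad R(u)=\sum_{x\in\Omega}\sqrt{a(x)^2+|\nabla u(x)|^2}.\tag{1}$$

Here $\nabla$ denotes forward differences, set to zero across the boundary. The weight $a(x)^2=\max\{\alpha,\gamma|\nabla Y(x)|^2\}$ is computed from a fixed luminance $Y$, with $\alpha>0$. We write $D$ for all other derivatives, $\mathcal N(u)$ for the normal cone of $\mathcal R^\Omega$ at $u$, and $\|u\|_\infty=\max_x|u(x)|$.

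Set $d_x(z)=\frac12\min_i|z-c_i(x)|^2$. For a feasible pair $(u,w)$, define

$$\zeta(x)=u(x)-\sum_iw_i(x)c_i(x),\qquad \operatorname{gap}(x)=\frac12\sum_iw_i(x)|u(x)-c_i(x)|^2-d_x(u(x)),$$

$$\operatorname{res}(u,w)=\max\Big\{\min_{\nu\in\mathcal N(u)}\|DR(u)+\lambda\zeta+\nu\|_\infty,\ \sqrt C\max_x\operatorname{gap}(x)\Big\}.$$

The pair is a critical point of the constrained problem if and only if $\operatorname{res}(u,w)=0$. This includes saddle points with nonbinary weights.

### 2.2 Regularity of the Problem

Fix $M\ge1$ and $\mu>0$. The color unit is the standard deviation of the noise.

**Assumption (H1)** The rectangle $\mathcal R$ lies in the disc $B(0,M)$, and $1/M\le a(x)\le M$ for all $x$.

**Assumptions (H2)** One has $c_i(x)=y_i(x)+z_i(x)$, where

(a) $|y_i(x)|\le M$, and the lists $(y_i(x))_{i\le C}$, which may be deterministic, are independent across pixels;

(b) the $z_i(x)$ are independent standard Gaussian vectors, independent of the $y_i(x)$.

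**Assumption (H3)** Each $g_x:=\mathbb E\,d_x$ is strongly convex on $\mathcal R$ with modulus $\mu/C$.

No relation is assumed between the laws at neighboring pixels. Under (H1), the Hessian of $p\mapsto\sqrt{a(x)^2+|p|^2}$ is at most $M$ everywhere. On the ball containing all feasible gradients, it is bounded below by a positive constant depending only on $M$.

Although $d_x$ is nonconvex, (H3) holds for a large class of laws. The proof below combines the quantile representation of distance functions used in [5] with Prékopa's theorem [17], which states that marginals of log-concave functions are log-concave.

**Proposition 1 (Hidden convexity)** *Let (H1) and (H2) hold. Suppose that, for each $x$, the vectors $y_1(x),\dots,y_C(x)$ are i.i.d. with a log-concave law, which may depend on $x$ and may be a Dirac mass. Then (H3) holds with $\mu$ depending only on $M$.*

*Proof.* Fix $x$ and let $p$ be the density of a candidate $c=y+z$. Then $-D^2\log p(c)=I-\operatorname{Cov}(y\mid c)$. By [17], each one-dimensional marginal of the conditional law of $y$ is a Dirac mass or a log-concave multiple of the standard Gaussian law. It is therefore the image of that law under a 1-Lipschitz map [4], with values in $[-M,M]$. Its variance is thus at most
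$$\tfrac12\,\mathbb E\min\{|G-G'|,2M\}^2<1,$$
where $G,G'$ are independent standard normal variables. Hence $-\log p$ is strongly convex. Since $p\le1$, so is $1/p$, with a modulus depending only on $M$.

The function $b(z,r)=\int_{B(z,r)}p$ is log-concave in $(z,r)$ by [17]. For $t\in(0,1)$, define $r(z,t)$ by $b(z,r(z,t))=t$. The epigraph of $r(\cdot,t)$ is $\{b\ge t\}$, so $r(\cdot,t)$ and its square are convex. The variables $b(z,|c_i-z|)$ are independent and uniform on $[0,1]$. Therefore
$$g_x(z)=\tfrac12\,\mathbb E\,r(z,T)^2,$$
where $T$ is the minimum of $C$ independent uniform variables.

Write $b(z,r)=\pi r^2q(z,r^2)$. The function $q$ is a mixture of translates of the corresponding entire function for the Gaussian density, and $q(z,0)=p(z)$. On $B(0,M)\times[-1,1]$, its derivatives have bounds depending only on $M$, and $p$ is bounded below on $B(0,M)$.

The implicit function theorem for $\pi\sigma q(z,t\sigma)=1$ now gives $r(z,t)^2=t\sigma(z,t)$ for small $t$, with uniform $C^3$ bounds and $\sigma(z,0)=1/(\pi p(z))$. Hence there are $t_0,\kappa>0$, depending only on $M$, such that $D_z^2(r^2)\succeq\kappa tI$ on $\mathcal R$ for $t\le t_0$. Finally, $\mathbb E[T;\,T\le t_0]\ge\kappa'/C$ with $\kappa'=\kappa'(t_0)>0$. ■

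### 2.3 Main Results

Set
$$\Theta=NC/\lambda,\qquad L=\log(3\Theta).$$
Under (H3), let $u^\circ$ be the minimizer over $\mathcal R^\Omega$ of the convex mean model $R(u)+\lambda\sum_xg_x(u(x))$.

**Theorem 1 (Global error bound)** *Let (H1)–(H3) hold and let $N\ge\min\{C/\lambda,\lambda^{-2}\}$. There is $K=K(M,\mu)$ such that, with probability at least $1-1/\Theta$, every global minimizer $(u^*,w^*)$ and every feasible $(u,w)$ satisfy*

$$\|u-u^*\|_\infty\le KL^K\Big(\lambda\sqrt C+\frac C\lambda\operatorname{res}(u,w)\Big).\tag{2}$$

*In particular, $\|u-u^*\|_\infty\le KL^K\lambda\sqrt C$ at every critical point. On the same event,*

$$\|u^*-u^\circ\|_\infty\le KL^K\big(\sqrt\lambda+\lambda\sqrt C\big).\tag{3}$$

**Theorem 2 (Spurious minimizers)** *Let (H1) and (H2) hold. There is $K=K(M)$ such that the following holds with probability at least $1-1/\Theta$. Let $\eta=KL^5/(\lambda\sqrt C)$. For every color $z$ with $B(z,\eta)\subset\mathcal R$, the functional $J$ has a strict local minimizer $(u,w)$ with binary weights and $\|u-z\|_\infty\le\eta$.*

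**Remark 1** If $\mathcal R$ contains a disc of radius $r_0\ge4\eta$, Theorem 2 gives two local minimizers at distance at least $r_0$. One of them is at distance at least $r_0/2$ from $u^*$. Under the assumptions of Theorem 1, the two theorems thus locate the transition at $C\approx\lambda^{-2}$, up to powers of $L$.

## 3 Mathematical Preliminaries

### 3.1 Notations

The letter $K$ denotes constants depending only on $M$ and, where (H3) is used, on $\mu$. The letter $P$ denotes quantities of the form $KL^K$. Both may change from line to line. For bounded $\Theta$, Theorem 1 is trivial and Theorem 2 is vacuous once $K$ is large, so we assume that $\Theta$ is large. We set $h=C^{-1/2}$.

**Lemma 1** *For $z\in\mathcal R$ and $t>0$,*
$$\mathbb P\big(\min_i|z-c_i(x)|>th\big)\le e^{-t^2/K}.\tag{4}$$
*Moreover, the following event $\mathcal E$ has probability at least $1-1/(2\Theta)$. At every pixel:*

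(a) *each point of $\mathcal R$ is at distance less than $Lh$ from a candidate;*

(b) *no disc of radius $h$ contains more than $\lceil L\rceil$ candidates;*

(c) *the candidates are distinct and have norm at most $M+L$.*

*Proof.* Condition on the $y_i(x)$. One has $\mathbb P(|c_i(x)-z|>r)\le e^{-r^2/K}$ for all $r>0$. For bounded $r$ this follows from a lower bound on the density, and for large $r$ from the Gaussian tail. Independence gives (4). A union bound over an $h$-net of $\mathcal R$ then gives (a).

Let $k=\lceil L\rceil$. If (b) fails, some candidate has $k$ others within distance $2h$. This has probability at most $NC\binom Ck(2/C)^k\le NC\,2^k/k!$. Point (c) follows from the Gaussian tail. All these failure probabilities decay faster than any power of $\Theta$. ■

### 3.2 Local Sobolev Norms

A *block* is a discrete rectangle $Q\subset\Omega$ whose side lengths differ by a factor at most two. For vector- or matrix-valued fields, define

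$$\|\varphi\|_Q^2=\sum_{\{x,y\}\text{ edge of }Q}|\varphi(x)-\varphi(y)|^2+\frac1{|Q|}\sum_Q|\varphi|^2,\qquad \|F\|_{Q,*}=\sup_{\|\varphi\|_Q\le1}\sum_QF\cdot\varphi.$$

Both are Hilbert norms.

**Lemma 2** *Let $Q$ be a block.*

(a) *One has $\max_Q|\varphi|\le KL\|\varphi\|_Q$, and*
$$\Big|\sum_QF\Big|\le\|F\|_{Q,*}\le\min\Big\{KL\sum_Q|F|,\ |Q|\max_Q|F|\Big\}.$$

(b) *For $\eta>0$, the unit ball of $\|\cdot\|_Q$ is covered by at most $\exp(KL^3/\eta^2)$ sup-norm balls of radius $\eta$.*

(c) *If $|Q|>q\ge1$, then $Q$ has a partition into blocks $Q'$ with $q/K\le|Q'|\le q$, and*
$$\|F\|_{Q,*}\le K\frac{|Q|}q\max_{Q'}\|F\|_{Q',*}.$$

*Proof.* (a) Shrink $Q$ to a given pixel through at most $KL$ nested blocks of comparable successive sizes. By the two-dimensional Poincaré inequality, successive means of $\varphi$ differ by at most $K\|\varphi\|_Q$. This proves the first inequality. The others follow by duality, by testing with constants, and by the Cauchy–Schwarz inequality.

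(b) The dual Sudakov inequality [10, §3.3] states that a Euclidean unit ball is covered by $\exp(K(\mathbb E\|G\|/\eta)^2)$ balls of radius $\eta$ for any norm $\|\cdot\|$, where $G$ is the standard Gaussian vector of the Euclidean structure. By (a), each coordinate of $G$ has standard deviation at most $KL$. Hence $\mathbb E\|G\|_\infty\le KL^{3/2}$.

(c) Cut both sides of $Q$ into intervals with lengths in $[\ell/2,\ell]$, where $\ell=\lfloor\sqrt q\rfloor$. There are at most $K|Q|/q$ pieces, and $\sum_{Q'}\|\varphi\|_{Q'}^2\le K(|Q|/q)\|\varphi\|_Q^2$. The Cauchy–Schwarz inequality concludes. ■

We also use Bernstein's inequality in Hilbert spaces [15]. If $S_x$ are independent and centered, with $\|S_x\|\le b$ and $\sum_x\mathbb E\|S_x\|^2\le v$, then

$$\mathbb P\Big(\Big\|\sum_xS_x\Big\|>K(\sqrt{v\tau}+b\tau)\Big)\le2e^{-\tau}\qquad(\tau>0).\tag{5}$$

### 3.3 Gaussian Smoothing of the Data Term

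*Here and in Section 4, colors are measured in units of $h$, and $J$ is divided by $h^2$.* This preserves $\lambda$, the Hessian bounds on the regularizer and the modulus $\mu/C$. The diameter of $\mathcal R$ is now at most $2M\sqrt C$.

In these units, $Z_x=\frac1C\sum_iz_i(x)$ is a standard Gaussian vector, independent of $(c_i(x)-Z_x)_i$. Hence
$$V_x:=\min\{d_x,L^2/2\}=W_x(\cdot-Z_x),$$
where $W_x$ is independent of $Z_x$. The function $W_x$ is $L$-Lipschitz, and $\frac12|\cdot|^2-W_x$ is convex. On $\mathcal E$, one has $V_x=d_x$ on $\mathcal R$.

Let $P_1\ge L$ be a parameter, and set $A=K_1LP_1$ with $K_1$ a sufficiently large constant. We fix $P_1$ in Proposition 2, in the form $KL^K$. *Until then, the quantities $K$ and $P$ do not depend on $P_1$ or $K_1$.* We assume that $3\lambda A^3\le1$, since otherwise Theorem 1 is trivial.

Choose an integer $m\ge1$ such that the scales
$$s_j=2^{-j}(1-4^{-m})^{-1/2},\qquad-1\le j\le m,$$
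satisfy $\lambda A^2\le s_m\le3\lambda A^2$. Then $m\le KL$, $s_{-1}\le4$ and $s_0^2-s_m^2=1$.

After enlarging the probability space, write $Z_x=B_x^m$, where $B_x^0=0$ and the increments $B_x^j-B_x^{j-1}$ are independent centered Gaussian vectors with covariance $3s_j^2I$. Let $\mathcal F_{-1}$ be trivial. For $j\ge0$, let $\mathcal F_j$ be generated by all the $W_x$ and all the $B_x^i$ with $i\le j$.

Let $\phi_s$ be the Gaussian density with covariance $s^2I$. Define
$$\xi_x^j(z)=(DW_x*\phi_{s_j})(z-B_x^j)\quad(j\ge0),\qquad\xi_x^{-1}=\mathbb E\,\xi_x^0,$$
$$X_x^j=\xi_x^j-\xi_x^{j-1},\qquad\theta_x^j=3-\operatorname{div}\xi_x^j.$$
Both $\xi_x^j$ and $\theta_x^j$ are martingales in $j$, and $\xi_x^m=DV_x*\phi_{s_m}$.

**Lemma 3** *Omitting the index $x$, the following hold.*

(a) *For $-1\le j\le m$, one has $|\xi^j|\le L$, $\ 1\le\theta^j\le KL/s_j$, $\ |D\xi^j|\le K\theta^j$ and $|D^2\xi^j|\le KL\theta^j/s_j$.*

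(b) *Let $j\ge0$, let $\Psi$ be $X^j$ or $s_jDX^j$, and set*
$$\Gamma(z)=\sup_{|z'-z|\le s_j/L}\big(|\Psi(z')|+s_j|D\Psi(z')|\big).$$
*Then $\Gamma\le KL$ and $\mathbb E[\Gamma(z)\mid\mathcal F_{j-1}]\le KLs_j\theta^{j-1}(z)$.*

(c) *If $V(z+y)\le V(z)+\varepsilon+\zeta\cdot y+\frac12|y|^2$ for all $y$, then*
$$|\zeta-\xi^m(z)|\le K\big(s_m\theta^m(z)+\varepsilon/s_m\big).$$

(d) *On $\mathcal R$, one has $|\xi^{-1}-Dg|\le KLs_m$.*

*Proof.* (a) It suffices to treat $j\ge0$. Differentiating the kernel gives $|D^k\xi^j|\le KLs_j^{-k}$ for $k\le2$. The matrix-valued measure $I-D^2W$ is positive semidefinite, so it is dominated by its trace $\rho$. Since $\theta^j=1+(\rho*\phi_{s_j})(\cdot-B^j)$, we get $\theta^j\ge1$ and $|D\xi^j|\le K\theta^j$. Next,
$$|D\phi_s|\le\frac Ls\,\phi_s+\frac Ks\,e^{-L^2/4}\phi_{2s},\qquad\rho*\phi_{2s}\le\frac{KL}s.$$
Since $s_j\ge1/\Theta$, the bound on $D^2\xi^j$ follows.

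(b) The bound $\Gamma\le KL$ follows from the kernel estimates above, and it settles the case $j=0$. By (a), $|D\log\theta^j|\le KL/s_j$. Hence $\theta^j$ and $\theta^{j-1}$ vary by a bounded factor on discs of radius $s_j/L$, and
$$\Gamma(z)\le|X^j(z)|+KLs_j\big(\theta^j(z)+\theta^{j-1}(z)\big).$$
The Gaussian Poincaré inequality in $L^1$ [16] states that $\mathbb E|f(G)-\mathbb Ef(G)|\le K\,\mathbb E|Df(G)|$ for a standard Gaussian vector $G$. Applied to the increment $B^j-B^{j-1}$, it gives
$$\mathbb E[|X^j(z)|\mid\mathcal F_{j-1}]\le Ks_j\,\mathbb E[\theta^j(z)\mid\mathcal F_{j-1}]=Ks_j\theta^{j-1}(z).$$

(c) The function $\Phi(y)=V(z)+\varepsilon+\zeta\cdot y+\frac12|y|^2-V(z+y)$ is convex and nonnegative, with $\Phi(0)=\varepsilon$. Put $s=s_m$. Gaussian integration by parts yields
$$\zeta-\xi^m(z)=s^{-1}\mathbb E[G\,\Phi(sG)],$$
$$s^2(\theta^m(z)-1)=\mathbb E[sG\cdot D\Phi(sG)]=\mathbb E[(|G|^2-2)\Phi(sG)].$$
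Convexity gives $\Phi(y)\le\varepsilon+y\cdot D\Phi(y)$. Therefore $\mathbb E\Phi(sG)\le\varepsilon+s^2\theta^m(z)$, and then $\mathbb E[|G|^2\Phi(sG)]\le2\varepsilon+3s^2\theta^m(z)$. We conclude using $2|G|\le1+|G|^2$.

(d) Let $\hat g=\mathbb EV=(\mathbb EW)*\phi_1$. Then $D\hat g$ is $KL$-Lipschitz and $\xi^{-1}=D\hat g*\phi_{s_m}$. By (4), $|D\hat g-Dg|\le KLe^{-L^2/K}\le s_m$ on $\mathcal R$. ■

## 4 Global Error Bound

### 4.1 Approximate Solutions

For a family of functions $f_x$, we write $f(u)$ for the field $x\mapsto f_x(u(x))$. Let $K_0$ be a large constant, chosen in Section 4.4, and let
$$\mathcal L=\{2^{-k}K_0L:k\ge0\}\cap[As_m,\infty).$$
This set is nonempty and has at most $KL$ elements. For $\Lambda\in\mathcal L$, put
$$\omega_j(Q)=A\big(1+\sqrt{s_j|Q|}\big)+\Lambda|Q|,\qquad q_j=\frac{s_j}{\lambda\Lambda}.$$
We will use the relations
$$q_j\ge1,\qquad\lambda A^2\le s_j,\qquad\lambda A^2\le\Lambda,\qquad1/q_j\le\Lambda/A^2.\tag{6}$$

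**Definition 1** For $-1\le j\le m$, the set $U_j=U_j(\Lambda)$ consists of the $u\in\mathcal R^\Omega$ with the following property. For each $-1\le i\le j$, there are $\nu\in\mathcal N(u)$ and a field $F$ such that
$$DR(u)+\lambda\big(\xi^i(u)+F\big)+\nu=0,\qquad\|F\|_{Q,*}\le\omega_i(Q)\ \text{ for every block }Q.\tag{7}$$
We denote by $\bar U_j$ the union of the segments joining two points of $U_j$.

These compact sets decrease with $j$ and increase with $\Lambda$. The essential point is that *$U_j$ is determined by $\mathcal F_j$*.

For $0\le j\le m$, let $\mathcal G_j=\mathcal G_j(\Lambda)$ be the event that
$$\|X^j(u)\|_{Q,*}+s_j\|DX^j(u)\|_{Q,*}\le P_1\sqrt{1+s_j|Q|}\tag{8}$$
for all $u\in\bar U_{j-1}$ and all blocks with $|Q|\le q_j$. This event belongs to the completion of $\mathcal F_j$, by the measurable projection theorem. Write $\mathcal G_{\le j}=\bigcap_{0\le i\le j}\mathcal G_i$, which is the sure event for $j=-1$.

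**Lemma 4** *On $\mathcal G_{\le j}$, the following hold for all $u\in\bar U_j$ and all blocks $Q$:*

(a) $\|X^i(u)\|_{Q,*}+s_i\|DX^i(u)\|_{Q,*}\le\omega_i(Q)/(4(m+1))$ *for* $0\le i\le j$;

(b) $s_j\sum_Q\theta^j(u)\le KP_1\big(1+s_j|Q|+|Q|/q_j\big)$.

*Proof.* (a) If $|Q|\le q_i$, use (8). Otherwise, Lemma 2(c) and (6) bound the left-hand side by
$$KP_1|Q|\big(1/q_i+\sqrt{\lambda\Lambda}\big)\le KP_1\Lambda|Q|/A.$$
In both cases it is at most $(KP_1/A)\,\omega_i(Q)$. This suffices when $K_1$ is large.

(b) Suppose first that $|Q|\le q_j$. Since $\theta^j=\theta^{-1}-\sum_{0\le i\le j}\operatorname{div}X^i$, Lemma 2(a) and (8) give
$$s_j\sum_Q\theta^j(u)\le KLs_j|Q|+KP_1\sum_{0\le i\le j}2^{i-j}\sqrt{1+2^{j-i}s_j|Q|}\le KP_1(1+s_j|Q|).$$
For larger blocks, sum over the partition of Lemma 2(c). ■

### 4.2 Comparison of Two Approximate Solutions

For a weight $\chi\ge0$, let
$$[\chi]_Q=\max_Q\chi+\sqrt{|Q|}\max_{\{x,y\}\text{ edge of }Q}|\chi(x)-\chi(y)|.$$
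For a field $\delta$, let $\hat\delta(x)$ be the maximum of $|\delta|$ over $x$ and its forward neighbors. Norms without a subscript are Euclidean norms on $\Omega$. The next lemma is an inequality of Caccioppoli type.

**Lemma 5** *Suppose that $\mathcal G_{\le j}$ holds. Let $u,v\in U_j$, $\delta=u-v$ and $t\ge s_j$. Let $k\ge-1$ be the least index with $s_k\le t$. There is a field $H$ such that, for every $\chi\ge0$,*
$$\|\nabla(\chi\delta)\|^2+\frac\lambda C\|\chi\delta\|^2\le K\sum_\Omega|\nabla\chi|^2\hat\delta^2+K\lambda\Big|\sum_\Omega\chi^2H\cdot\delta\Big|.\tag{9}$$
*Moreover, on every block $Q$ where $|\delta|\le t$,*
$$\Big|\sum_Q\chi^2H\cdot\delta\Big|\le K\,\omega_k(Q)\,[\chi]_Q\,\|\chi\delta\|_Q.\tag{10}$$

*Proof.* Subtract the equations (7) of level $k$ for $u$ and $v$. This gives
$$DR(u)-DR(v)+\lambda\big(Dg(u)-Dg(v)+H\big)+\nu-\nu'=0,$$
where
$$H=F-F'+E(u)-E(v)+\sum_{0\le i\le k}\big(X^i(u)-X^i(v)\big),\qquad E=\xi^{-1}-Dg.$$
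We test this equation with $\chi^2\delta$. The normal cones give a nonnegative contribution, and (H3) gives at least $(\lambda\mu/C)\|\chi\delta\|^2$.

The regularizer contributes $\sum_x\sigma(x)\cdot\nabla(\chi^2\delta)(x)$. By the Hessian bounds, the flux difference $\sigma$ satisfies $\sigma\cdot\nabla\delta\ge|\nabla\delta|^2/K$ and $|\sigma|\le K|\nabla\delta|$. Put $S=|\nabla\chi|\hat\delta$. Then
$$|\nabla(\chi^2\delta)-\chi^2\nabla\delta|\le K(\chi+|\nabla\chi|)S,\qquad|\nabla\delta|\le K\hat\delta.$$
Young's inequality yields
$$\sigma\cdot\nabla(\chi^2\delta)\ge\chi^2|\nabla\delta|^2/K-KS^2.$$
Since $|\nabla(\chi\delta)|^2\le2\chi^2|\nabla\delta|^2+KS^2$, we obtain (9).

We turn to (10). By Lemma 3(d), $|E|\le KLs_m\le\Lambda$ on $\mathcal R$. The terms involving $F$, $F'$ and $E$ therefore contribute at most $K\omega_k(Q)\|\chi^2\delta\|_Q$, and $\|\chi^2\delta\|_Q\le K[\chi]_Q\|\chi\delta\|_Q$.

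If $k\ge0$, then $t<2s_k$. With $\varphi=\chi\delta$,
$$\sum_Q\chi^2\big(X^i(u)-X^i(v)\big)\cdot\delta=\int_0^1\sum_QDX^i(v+\tau\delta)\cdot(\varphi\otimes\varphi)\,d\tau.$$
Here $v+\tau\delta\in\bar U_j$ and $\|\varphi\otimes\varphi\|_Q\le2t[\chi]_Q\|\varphi\|_Q$. Moreover, $\omega_i(Q)/s_i\le\omega_k(Q)/s_k$ for $i\le k$. Applying Lemma 4(a) and summing over $i$ proves (10). ■

**Lemma 6 (Local entropy)** *Let $-1\le j<m$, suppose that $\mathcal G_{\le j}$ holds, and let $Q$ be a block with $|Q|\le q_j$. For $0<\eta\le1$, the set $\bar U_j$ is covered by at most $\exp(P/\eta^2)$ balls of radius $\eta s_j$ for the sup norm on $Q$.*

*Proof.* Let $\ell$ be the longer side of $Q$. Let $p\le KL$ be the least nonnegative integer with $2^ps_j\ge\operatorname{diam}\mathcal R$. Choose blocks
$$Q_0\supset\dots\supset Q_p\supset Q_{p+1}=Q$$
with sides at most $KL\ell$, each containing all pixels within sup-distance $\ell$ of the next.

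Consider a subset $U\subset U_j$ of diameter at most $t$ on $Q_i$, with $t\ge s_j$. Take $\chi=(1-\operatorname{dist}_\infty(\cdot,Q_{i+1})/\ell)_+$, and apply Lemma 5 to $u,v\in U$. We have $[\chi]_{Q_i}\le KL$ and $\sum|\nabla\chi|^2\hat\delta^2\le KL^2t^2$. Since $|Q_i|\le KL^2t/(\lambda\Lambda)$ and $s_k\le t$, the relations (6) give
$$\lambda\,\omega_k(Q_i)\le\lambda A+KLt\sqrt{\lambda A^2/\Lambda}+KL^2t\le KL^2t.$$
Hence $\|\chi\delta\|_{Q_i}^2\le KL^2t^2+KL^3t\,\|\chi\delta\|_{Q_i}$, that is,
$$\|\chi(u-v)\|_{Q_i}\le KL^3t.$$
Fix $v$ and recall that $\chi=1$ on $Q_{i+1}$. By Lemma 2(b), $U$ splits into at most $\exp(KL^9/\eta^2)$ sets of diameter at most $\eta t$ on $Q_{i+1}$.

Starting from $U_j$, apply this $p$ times with $\eta=1/2$, and once more with the given $\eta$. This covers $U_j$. To cover $\bar U_j$, cover both endpoints and discretize the parameter of the segment with mesh $\eta s_j/\operatorname{diam}\mathcal R$. ■

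### 4.3 Concentration Analysis

**Proposition 2** *One can choose $P_1=KL^K$ so that, with probability at least $1-1/(2\Theta)$, the events $\mathcal G_{\le m}(\Lambda)$ hold for all $\Lambda\in\mathcal L$.*

*Proof.* Fix $\Lambda$, an index $j\ge0$ and a block with $|Q|\le q_j$. Condition on $\mathcal F_{j-1}$, and suppose that $\mathcal G_{\le j-1}$ holds. The set $\bar U_{j-1}$ is then fixed, and we may assume it nonempty. Let $\Psi$ and $\Gamma$ be as in Lemma 3(b). The functions $\Psi_x$ are conditionally independent and centered. Put
$$T=\sup_{u\in\bar U_{j-1}}s_j\sum_Q\theta^{j-1}(u)\le KLN.$$
For each $u\in\bar U_{j-1}$, Lemma 3(b) gives the conditional bounds
$$\sum_Q\mathbb E\,\Gamma(u)\le KLT,\qquad\sum_Q\mathbb E\,\Gamma(u)^2\le KL^2T.\tag{11}$$

We claim that, with conditional probability at least $1-KLe^{-L^2}$,
$$\sup_{u\in\bar U_{j-1}}\|\Psi(u)\|_{Q,*}\le P\sqrt{1+T}.\tag{12}$$

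The proof is by chaining. Let $\eta_k=2^{-k}/(4L)$. By Lemma 6, $\bar U_{j-1}$ contains an $\eta_ks_j$-net for the sup norm on $Q$, with at most $\exp(P/\eta_k^2)$ points. Let $\pi_ku$ be a nearest point to $u$ in this net. Stop at the first index $k_*$ with $\eta_{k_*}\le(1+T)^{-1/2}$. Then $k_*\le KL$ and $1/\eta_{k_*}\le KL\sqrt{1+T}$.

We apply (5) in the norm $\|\cdot\|_{Q,*}$, with one summand per pixel. By Lemma 2(a), a field supported at one pixel has norm at most $KL$ times its value.

*Coarsest net.* For a point of this net, (5) applies with $b=KL^2$ and $v=KL^4T$. A union bound with $\tau=P$ gives $\|\Psi(\pi_0u)\|_{Q,*}\le P\sqrt{1+T}$ for all $u$. The scalar version of (5), together with (11), also gives
$$\sum_Q\Gamma(\pi_0u)\le P(1+T)\qquad\text{for all }u.\tag{13}$$

*Links.* For $1\le k\le k_*$, the points $\pi_ku$ and $\pi_{k-1}u$ are within $3\eta_ks_j\le s_j/L$ on $Q$. Hence, at each pixel of $Q$,
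$$|\Psi(\pi_ku)-\Psi(\pi_{k-1}u)|\le3\eta_k\Gamma(\pi_{k-1}u).$$
So (5) applies with $b=KL^2\eta_k$ and $v=KL^4\eta_k^2T$. Take $\tau=P/\eta_k^2$, larger than $L^2$ plus the logarithm of the number of pairs of net points. Then all these links have norm at most $P(\sqrt T+1/\eta_k)\le P\sqrt{1+T}$.

*Remainder.* Both $u$ and $\pi_{k_*}u$ are within $s_j/L$ of $\pi_0u$ on $Q$. By (13),
$$\|\Psi(u)-\Psi(\pi_{k_*}u)\|_{Q,*}\le KL\,\eta_{k_*}\sum_Q\Gamma(\pi_0u)\le P\sqrt{1+T}.$$

Adding the three contributions proves (12).

By Lemma 4(b), $T\le KP_1(1+s_j|Q|)$. Applying (12) to both choices of $\Psi$, we bound the left-hand side of (8) by
$$P_0\sqrt{P_1}\,\sqrt{1+s_j|Q|},$$
where $P_0=KL^K\ge L$ does not depend on $P_1$. We choose $P_1=P_0^2$, which gives (8).

There are at most $KL^2N^2$ triples $(\Lambda,j,Q)$. Summing over the first level at which (8) fails, the total failure probability is at most $KL^3N^2e^{-L^2}\le1/(2\Theta)$. ■

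From now on, $P_1$ and $A$ are of the form $P$.

### 4.4 Proof of Theorem 1

We work on the intersection of $\mathcal E$ with the event of Proposition 2. Let $(u,w)$ be feasible. Set $\Lambda_0=\operatorname{res}(u,w)/(\lambda h)$, where the residual is computed in the original units. In the present units, there is $\nu\in\mathcal N(u)$ such that
$$e:=DR(u)+\lambda\zeta+\nu\quad\text{satisfies}\quad\|e\|_\infty\le\lambda\Lambda_0,\qquad\text{and}\quad\operatorname{gap}(x)\le\lambda\Lambda_0\ \text{ for all }x.$$
Inequality (2) becomes $\|u-u^*\|_\infty\le PC(\lambda+\Lambda_0)$. It is trivial if $\Lambda_0>1$, so we assume $\Lambda_0\le1$.

**Step 1: $u$ is an approximate solution at all levels.** For every $y\in\mathbb R^2$,
$$V_x(u(x)+y)\le\frac12\sum_iw_i(x)|u(x)+y-c_i(x)|^2=V_x(u(x))+\operatorname{gap}(x)+\zeta(x)\cdot y+\frac12|y|^2.$$
Lemma 3(c) and $s_m\ge\lambda$ therefore give the pointwise bound
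$$|\zeta-e/\lambda-\xi^m(u)|\le Ks_m\theta^m(u)+K\Lambda_0.\tag{14}$$
The equation in (7) holds at level $i$ with
$$F^i=\zeta-e/\lambda-\xi^i(u)=\big(\zeta-e/\lambda-\xi^m(u)\big)+\sum_{i<j\le m}X^j(u).$$
By (14) and Lemma 3(a), $|F^i|\le K_0L$ for a suitable constant $K_0$. This fixes $K_0$ and shows that $u\in U_m(K_0L)$.

Suppose now that $u\in U_m(\Lambda)$ for some $\Lambda\in\mathcal L$. By (14), Lemma 2(a) and Lemma 4(b),
$$\|\zeta-e/\lambda-\xi^m(u)\|_{Q,*}\le KLP_1\big(1+s_m|Q|+|Q|/q_m\big)+K\Lambda_0|Q|.$$
Since $s_m\le\Lambda/A$ and $1/q_m\le\Lambda/A^2$, the first term is at most $\omega_m(Q)/8$ for $K_1$ large. The second is at most $\omega_m(Q)/8$ whenever $\Lambda\ge8K\Lambda_0$. In that case, Lemma 4(a) gives
$$\|F^i\|_{Q,*}\le\omega_i(Q)/2\qquad\text{for all }i\text{ and }Q.$$
Thus $u\in U_m(\Lambda/2)$.

Iterating, we find $\Lambda\in\mathcal L$ such that
$$u\in U_m(\Lambda),\qquad\Lambda\le K(As_m+\Lambda_0)\le P(\lambda+\Lambda_0).$$
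A global minimizer has zero residual. It therefore belongs to $U_m(\min\mathcal L)$, and hence to $U_m(\Lambda)$.

**Step 2: two approximate solutions are close.** Let $\delta=u-u^*$ and $t=\|\delta\|_\infty=|\delta(x_0)|$. We may assume $t\ge s_m$, since $s_m\le P\lambda$. Let $\ell=\lceil K_2\sqrt{C/\lambda}\rceil$, with $K_2$ a large constant, and put $q=\min\{N,\ell^2\}$.

If $n\ge\ell$, partition $\Omega$ into blocks with sides in $[\ell/2,\ell]$ and take $\chi(x)=e^{-|x-x_0|/\ell}$. Then $\sum|\nabla\chi|^2\hat\delta^2\le K\ell^{-2}\|\chi\delta\|^2$, which is absorbed by the left-hand side of (9). If $n<\ell$, take the single block $\Omega$ and $\chi=1$.

In both cases, the blocks have size between $q/4$ and $q$, and $\sum_Q[\chi]_Q^2\le K$. Put $S^2=\sum_Q\|\chi\delta\|_Q^2$. Since $q\le KC/\lambda$, Lemma 5 and the Cauchy–Schwarz inequality yield
$$S^2\le\frac{KC}{\lambda q}\Big(\|\nabla(\chi\delta)\|^2+\frac\lambda C\|\chi\delta\|^2\Big)\le\frac{KC}q\,S\max_Q\omega_k(Q).$$
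By Lemma 2(a), $t\le KLS$. As $s_k\le\min\{t,4\}$, we obtain
$$t\le PC\Big(\frac1q+\sqrt{\frac{\min\{t,4\}}q}+\Lambda\Big).\tag{15}$$

By assumption, $q\ge\min\{C/\lambda,\lambda^{-2}\}\ge1/\lambda$. If $q\ge\lambda^{-2}$, then (15) gives $t\le PC\Lambda$ directly. If $q\ge C/\lambda$, it gives $t\le P(C\Lambda+\sqrt{C\lambda t})$, and again $t\le PC\Lambda$. This proves (2).

**Step 3: the mean model.** Take $\Lambda=\min\mathcal L\le P\lambda$. By Lemma 3(d), $u^\circ\in U_{-1}(\Lambda)$. Repeat Step 2 with $\delta=u^*-u^\circ$, applying Lemma 5 with $j=-1$ and $t=\max\{s_{-1},\|\delta\|_\infty\}$. This gives
$$\|u^*-u^\circ\|_\infty\le PC(q^{-1/2}+\lambda)\le P(\sqrt{C\lambda}+C\lambda).$$
Multiplying by $h$ proves (3). ■

**Remark 2** Assumption (H3) enters only in (9). Suppose instead that each $g_x$ is $(\mu/C)$-strongly convex on a deterministic closed convex set $\mathcal K_x\subset\mathcal R$, for instance around one mode of a multimodal law. Intersect the sets $U_j$ with $\prod_x\mathcal K_x$. The same proof shows that, with the same probability, any two critical points whose chrominances lie in $\prod_x\mathcal K_x$ are within $KL^K\lambda\sqrt C$ of each other.

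## 5 Large Candidate Lists

We return to the original units and prove Theorem 2. The idea is that a global minimizer stays away from ties, because the image could relax after a change of label. The same mechanism underlies the Coulomb gap of Efros and Shklovskii [7]. The resulting margin allows us to bias the labels toward a chosen color and still obtain a local minimizer of the unbiased model.

*Proof of Theorem 2.* We work on $\mathcal E$ and fix $z\in\mathcal R$. Set
$$k=\lceil L\rceil,\qquad\kappa=\frac\lambda{4(4M+1)},\qquad f=\frac{\kappa h}{k(k+1)}.$$

**Step 1: the bias.** At each pixel, join two candidates if their distance is at most $h/k$. A connected set of $k+1$ candidates would lie in a disc of radius $h$, which Lemma 1(b) excludes. Every connected component thus has diameter at most $h$. Define
$$\psi_x(c)=f\min\{|c'-z|:c'\text{ in the component of }c\}.$$
Then $f(|c-z|-h)\le\psi_x(c)\le f|c-z|$. The function $\psi_x$ is constant on components. For candidates in different components, $|c-c'|>h/k$, and so
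$$|\psi_x(c)-\psi_x(c')|\le f(|c-c'|+h)\le\kappa|c-c'|^2.\tag{16}$$

Let $(u,c)$ be a global minimizer of
$$R(u)+\lambda\sum_x\Big(\tfrac12|u(x)-c(x)|^2+\psi_x(c(x))\Big),\tag{17}$$
where $u$ is unconstrained and each $c(x)$ ranges over the candidates of $x$.

**Step 2: $u$ is a strict local minimizer of the unbiased model.** We have $DR(u)+\lambda(u-c)=0$. Fix a pixel $x$, replace $c(x)$ by another candidate $c'$, and move $u(x)$ by $y$. The Hessian of $R$ in the single variable $u(x)$ is at most $4M$. Hence (17) changes by at most
$$\frac\lambda2\big(|u(x)-c'|^2-|u(x)-c(x)|^2\big)+\lambda\big(\psi_x(c')-\psi_x(c(x))\big)-\lambda(c'-c(x))\cdot y+\frac{4M+1}2|y|^2.$$
This quantity must be nonnegative. Minimizing it in $y$ and using (16), we get
$$\tfrac12\big(|u(x)-c'|^2-|u(x)-c(x)|^2\big)\ge\kappa|c'-c(x)|^2>0.$$

Thus $c(x)$ is the unique nearest candidate to $u(x)$, and it remains so for all $v$ near $u$. Let $w$ be the binary weights selecting $c$. For such $v$, the weights $w$ are the unique minimizer of $J(v,\cdot)$. Moreover, $u$ is the unique minimizer of the strongly convex function $J(\cdot,w)$. So $(u,w)$ is a strict local minimizer of $J$, provided that $u$ is feasible.

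**Step 3: $u$ is close to $z$.** The image $u$ minimizes $R(u)+\lambda\sum_xb_x(u(x))$, where
$$b_x(p)=\min_i\big\{\tfrac12|p-c_i(x)|^2+\psi_x(c_i(x))\big\}.$$
Put $\varepsilon=2L^2h^2$. Since $f\le h$ and $\frac12r^2-fr\ge-\frac12f^2$, we have $b_x(p)\ge f|p-z|-\varepsilon$ for all $p$. By Lemma 1(a), $b_x(p)\le f|p-z|+\varepsilon$ for $p\in\mathcal R$.

We conclude with a truncation argument in the style of De Giorgi. Let $B(z,r)\subset\mathcal R$, and let $n(r)$ be the number of pixels with $|u(x)-z|>r$. Projecting $u$ pixelwise onto $B(z,r)$ does not increase $R$. Minimality therefore implies
$$f\sum_x\big(|u(x)-z|-r\big)_+\le2\varepsilon\,n(r),$$
and so $n(r+4\varepsilon/f)\le n(r)/2$. Starting from $r=0$, after $\lfloor\log_2N\rfloor+1$ steps we reach $n(\eta)=0$ with
$$\eta=KL\varepsilon/f\le KL^5/(\lambda\sqrt C).$$
All these steps are valid when $B(z,\eta)\subset\mathcal R$, and $u$ is then feasible. ■

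## 6 Application to Alternating Schemes

Since (2) holds at all feasible points simultaneously, it applies to the output of any method. In particular, the computable condition $\operatorname{res}(u,w)\le\lambda^2/\sqrt C$ is a valid stopping test, including for the primal-dual algorithm of [14].

Consider the following Euclidean instance of the inertial scheme of [18]. Start from any feasible $(u^0,w^0)$, with $u^{-1}=u^0$, and iterate
$$\begin{aligned}
\hat u^k&=u^k+\beta(u^k-u^{k-1}),\\
u^{k+1}&=\operatorname{proj}_{\mathcal R}\left(\frac{\hat u^k-\tau DR(u^k)+\tau\lambda\sum_iw_i^kc_i}{1+\tau\lambda}\right),\\
w^{k+1}&=\operatorname{proj}_\Sigma\Big(w^k-\tfrac{\sigma\lambda}2\big(|u^{k+1}-c_i|^2\big)_{i\le C}\Big).
\end{aligned}$$

**Corollary 1** *Under the assumptions of Theorem 1, let $0\le\beta<1$, $0<\tau\le(1-\beta)/(8M)$ and $\sigma>0$. With probability at least $1-1/\Theta$, for every initialization, all but at most $K'NC^2L^4\lambda^{-6}$ of the iterates satisfy*
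$$\|u^k-u^*\|_\infty\le KL^K\lambda\sqrt C.$$
*Here $K'$ depends only on $M,\beta,\tau,\sigma$.*

*Proof.* We work on the event used in Section 4.4. Put $\alpha_k=\|u^k-u^{k-1}\|$ and $\gamma_k=\|w^k-w^{k-1}\|$. The gradient $DR$ is $8M$-Lipschitz. The descent lemma and the strong convexity of the two proximal subproblems give, as in [18],
$$J(u^{k+1},w^{k+1})+\frac\beta{2\tau}\alpha_{k+1}^2+\frac{1-\beta}{2\tau}\alpha_{k+1}^2+\frac1\sigma\gamma_{k+1}^2\le J(u^k,w^k)+\frac\beta{2\tau}\alpha_k^2.$$
By Lemma 1(c), $0\le J\le KNL^2$ on the feasible set. Hence $\sum_k(\alpha_k^2+\gamma_k^2)\le K'NL^2$.

Let $k\ge1$. The optimality condition of the $u$-step bounds the first term of $\operatorname{res}(u^{k+1},w^k)$ by $K'(\alpha_{k+1}+\alpha_k)$. The optimality condition of the $w$-step bounds the gap at $(u^k,w^k)$ by $\sqrt2\,\gamma_k/(\sigma\lambda)$. The gap is also $KL$-Lipschitz in $u$. Therefore
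$$\sum_{k\ge1}\operatorname{res}(u^{k+1},w^k)^2\le K'NCL^4\lambda^{-2}.$$
At most $K'NC^2L^4\lambda^{-6}$ terms of this sum exceed $\lambda^4/C$. For all other indices, (2) gives the claim. ■

**Remark 3** The same accuracy holds for the limit of PALM [2, 19], since that limit is critical. It also holds for the entropic update
$$w_i^{k+1}\propto w_i^k\exp\big(-\tfrac{\sigma\lambda}2|u^{k+1}-c_i|^2\big)$$
advocated in [18], *whenever the iterates converge* and the initial weights are positive. Indeed, the weight of any candidate that is not nearest to the limit then decays geometrically, so the limit has zero gap. The $u$-step gives the remaining optimality condition. We do not prove convergence of that variant.

## 7 Conclusion

For random candidates with a strongly convex mean data term, and images that are not too small, we have shown that the nonconvexity of the colorization model has little effect on its output as long as $C\ll\lambda^{-2}$, up to polylogarithmic factors. All critical points then give nearly the same image as the global minimizer. This offers an explanation for the agreement between algorithms reported in [18], although patch-based candidates need not satisfy our independence assumption. Beyond this threshold, strict local minimizers appear throughout the color range.

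The powers of $L$ and the iteration count in Corollary 1 have not been optimized. We have located the threshold, but we have not shown that the rate $\lambda\sqrt C$ is optimal below it. Spatially correlated candidates and the unsmoothed total variation remain open.
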